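# The Approximation Threshold of Socially Fair Subspace Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The framework of Gorantla, Gowda, Deshpande and Louis for socially fair subspace clustering rests on an oracle. Given $k$ clusters, the oracle fits a $q$-dimensional subspace to each so as to minimize the largest $L_z$ cost of any of $\ell$ groups. Their implementation loses a factor that grows as $\ell^{1/z}$. We determine the best factor achievable in polynomial time for every fixed $q$ and $z$, assuming $\mathrm P\ne\mathrm{NP}$. For $1\le z\le2$ it is $(\mathbb E|u_1|^z)^{-1/z}$, where $u$ is a uniformly random unit vector in $\mathbb R^{q+1}$. This equals $\sqrt{q+1}$ for squared distances and $\pi/2$ for lines with $z=1$, in every ambient dimension and for both linear and affine subspaces. For $z>2$ the same formula holds for hyperplanes, and in general the threshold is $\Theta(\sqrt{1+q/z})$. The proof combines a reduction from Label Cover with a sharp analogue of Jensen's inequality for subspaces.

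## 1 Introduction

Many clustering algorithms separate two tasks: choosing a partition of the data, and fitting a center or a subspace to each part. When the objective is a sum over all points, the second task splits into $k$ independent problems. For subspaces of fixed dimension, each is solved by Principal Component Analysis if distances are squared, and has an approximation scheme otherwise [SV12].

A socially fair objective instead takes the largest average cost over $\ell$ demographic groups. A group can have members in many clusters, so the $k$ fitting problems become coupled. This paper determines the computational price of that coupling.

Throughout, $1\le q<d$ and $z\ge1$. In the *linear case*, a *flat* is a linear subspace of $\mathbb R^d$ of dimension at most $q$. In the *affine case*, it is an affine subspace of dimension at most $q$. Statements apply to both cases unless we say otherwise. Distances are Euclidean.

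**Definition 1 (Fair-Centers for subspaces).** The input is a set $X$ of $n$ points in $\mathbb Q^d$, a partition of $X$ into groups $X_1,\dots,X_\ell$, and a partition of $X$ into clusters $P_1,\dots,P_k$. Let $X_{ij}=P_i\cap X_j$. The goal is to find flats $V=(V_1,\dots,V_k)$ minimizing
$$
\text{fair-cost}(V,X):=\max_{j\in[\ell]}\Big(\frac1{|X_j|}\sum_{i\in[k]}\sum_{x\in X_{ij}}\operatorname{dist}(x,V_i)^z\Big)^{1/z}.
$$
We write $\mathsf{OPT}$ for the minimum.

With points in place of flats, this is a convex program. By Jensen's inequality, the mean of a random center serves every point at least as well as the random center does on average. The following quantity measures how badly this fails for flats.

**Definition 2 (averaging constant).** For a finitely supported distribution $\mu$ on flats, let
$$N_\mu(x):=\big(\mathbb E_{W\sim\mu}\operatorname{dist}(x,W)^z\big)^{1/z}.$$
A flat $V$ is an *$\alpha$-mean* of $\mu$ if $\operatorname{dist}(x,V)\le\alpha N_\mu(x)$ for all $x\in\mathbb R^d$. Let $\kappa(q,d,z)$ be the infimum of those $\alpha$ for which every $\mu$ has an $\alpha$-mean.

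For $u$ uniform on the unit sphere of $\mathbb R^{q+1}$, we also put
$$
\rho(q,z):=\big(\mathbb E|u_1|^z\big)^{-1/z}
=\left(\frac{\sqrt\pi\;\Gamma\big(\frac{q+1+z}{2}\big)}{\Gamma\big(\frac{q+1}{2}\big)\,\Gamma\big(\frac{z+1}{2}\big)}\right)^{1/z}.
$$
For example, $\rho(q,2)=\sqrt{q+1}$, $\rho(1,1)=\pi/2$ and $\rho(2,1)=2$. At $q=0$ the formula gives $1$, the value for centers.

**Socially Fair Subspace Clustering.** The socially fair objective was introduced for centers in [GSV21, ABV21] and extended to $k$ linear subspaces in [GGDL22]. Both algorithms of [GGDL22], an enumeration over partitions of a coreset and a Lloyd-like heuristic, call Fair-Centers as an oracle. For $z\ge2$, that paper implements the oracle in polynomial time with ratio $\sqrt2\,\ell^{1/z}\gamma_z$, where $\gamma_z$ is the $L_z$ norm of a standard Gaussian. It gives no lower bound. For a single subspace and $z=2$, semidefinite relaxations of fair objectives were studied in [TSS+19].

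**Hardness of Subspace Approximation.** Fitting one subspace to one group is hard to approximate within any factor below $\gamma_z$ when $z>2$ [DTV11, GRSW16], and within $1+1/\mathrm{poly}(d)$ when $z<2$ [CW15]. With many groups it is hard within every constant factor [SVWZ24]; see also [VVYZ07]. All these results need $q$ to grow with the input. We know of no earlier constant-factor hardness for Definition 1 with $q$ fixed.

The closest precedents for our reduction are the hardness of $(2+\varepsilon)$-SAT [AGH17] and its extension to larger domains [BWŽ21]. There too, hardness begins where rounding a linear program stops working, and the proofs decode long-code tables to Label Cover assignments. Their decodings are specific to clauses over a finite domain. Ours handles real-valued costs over a continuum of solutions.

**Our Contributions.** We fix $q$ and $z$, and let $k$ and $\ell$ be part of the input.

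- We prove that $\kappa(q,d,z)=\rho(q,z)$ whenever $z\le2$ or $d=q+1$, and that $\kappa(q,d,z)=\Theta(\sqrt{1+q/z})$ for $z>2$ (Theorem 3). An example shows that the exact formula does not extend to all $z$ and $d$ (Proposition 7).
- We prove that Fair-Centers is NP-hard to approximate within any factor below $\kappa(q,d,z)$, even in fixed dimension and with groups of bounded size (Theorem 8). In particular, no polynomial-time oracle beats $\sqrt2$ for least-squares lines in the plane unless $\mathrm P=\mathrm{NP}$.
- We give a deterministic polynomial-time algorithm with ratio $(1+\varepsilon)\kappa(q,d,z)$ (Theorem 11). Thus the lower bound is tight, and the optimal ratio does not depend on $\ell$.

## 2 Averaging Subspaces

In this section we evaluate the averaging constant.

**Theorem 3.**

1. For all $q,d,z$, we have $\kappa(q,d,z)\ge\rho(q,z)$.
2. If $z\le2$ or $d=q+1$, then $\kappa(q,d,z)=\rho(q,z)$.
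3. If $z>2$, then
$$\sqrt{(1+q/z)/2}\ \le\ \kappa(q,d,z)\ \le\ \min\big\{\sqrt{q+1},\ 13\sqrt{1+q/z}\big\}.$$

For linear subspaces and $z=2$, the upper bound is the familiar operation of averaging the projections and keeping the top $q$ eigenvectors; compare [Wei00] and the deterministic rounding in [VVYZ07]. The main work is for $z<2$. Other means of subspaces based on principal angles have been studied, for example in [MKPK22], but we need a guarantee at every point $x$.

**Overview of the proof.** For part 2, we choose the subspace that maximizes the expected sum of the $z$-th powers of the cosines of its principal angles with $W$. First-order optimality gives a dual certificate for each point $x$. Comparison with random hyperplanes in a space of one more dimension bounds the quality of the certificate.

We begin with two trace inequalities. For $p>0$, let $g(t)=(1-t^p)/(1-t)$ on $[0,1)$, and let $g(1)=p$.

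**Lemma 4.** All matrices below are $q\times q$.

(a) If $0<p\le1$, $B\succeq0$ and $A=B+bb^T\preceq I$, then
$$\operatorname{Tr}A^p-\operatorname{Tr}B^p\ge b^Tg(B)b.$$

(b) If $p>0$, $\|K\|_{\rm op}\le1$ and $\|a\|\le1$, then
$$\operatorname{Tr}(K^TK)^p-\operatorname{Tr}\big(K^T(I-aa^T)K\big)^p\le1-(1-\|a\|^2)^p.$$

*Proof.* (a) Equality holds for $p=1$. For $p<1$, with $c_p=\sin(\pi p)/\pi$, we have
$$
t^p=c_p\int_0^\infty\Big(\frac1\lambda-\frac1{t+\lambda}\Big)\lambda^p\,d\lambda,
\qquad
g(t)=c_p\int_0^\infty\frac{\lambda^p\,d\lambda}{(1+\lambda)(t+\lambda)}.
$$
Fix $\lambda>0$, and put $\xi=(B+\lambda I)^{-1}b$ and $\beta=b^T\xi$. It suffices to show that
$$\operatorname{Tr}(B+\lambda I)^{-1}-\operatorname{Tr}(A+\lambda I)^{-1}\ge\frac{\beta}{1+\lambda}.$$
By the Sherman–Morrison formula, the left side is $\|\xi\|^2/(1+\beta)$. The inequality follows from
$$\beta+\beta^2=\xi^T(A+\lambda I)\xi\le(1+\lambda)\|\xi\|^2.$$

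(b) By continuity, assume that $K$ is invertible and $\|a\|<1$. The second matrix is the first minus a positive semidefinite matrix of rank at most one. Hence their eigenvalues interlace:
$$1\ge\sigma_1\ge\sigma_1'\ge\sigma_2\ge\dots\ge\sigma_q\ge\sigma_q'>0.$$
Let $r_i=\sigma_i'/\sigma_i$. Comparing determinants gives $\prod_ir_i=1-\|a\|^2$, and interlacing gives $\sigma_i\le r_1\cdots r_{i-1}$. Therefore
$$\sum_i\sigma_i^p(1-r_i^p)\le\sum_i(r_1\cdots r_{i-1})^p(1-r_i^p)=1-(1-\|a\|^2)^p.\qquad\square$$

**The mean subspace.** Fix $\mu$. Enlarging its flats only decreases $N_\mu$, so assume that all have dimension $q$. Write $W=w+\operatorname{range}(Q)$, where $Q$ is $d\times q$ with orthonormal columns, and $w=0$ in the linear case. Set $p=z/2$, and let $\Pi_T$ denote orthogonal projection onto $T$. Choose a $q$-dimensional linear subspace $T$ maximizing
$$\Phi(T):=\mathbb E\operatorname{Tr}(Q^T\Pi_TQ)^p.$$
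In orthonormal coordinates for $\mathbb R^d=T\oplus T^\perp$, write
$$Q=\begin{pmatrix}G\\H\end{pmatrix},\qquad B=G^TG=I-H^TH,\qquad C=I-HH^T,\qquad M=\mathbb E\,C^p.$$
Both $B$ and $C$ have spectrum in $[0,1]$. Since $HB=CH$, polynomial interpolation gives
$$Hf(B)=f(C)H\quad\text{for every function }f\text{ on }[0,1].\tag{1}$$

**Lemma 5.** If $z\le2$ or $d=q+1$, then $M\succeq\rho(q,z)^{-z}I$.

*Proof.* Fix a unit vector $y\in T^\perp$. Let $U=T\oplus\mathbb Ry$, $b=H^Ty$, and $A=Q^T\Pi_UQ=B+bb^T\preceq I$. We claim that
$$1-y^TC^py\le\operatorname{Tr}A^p-\operatorname{Tr}B^p.\tag{2}$$
If $z\le2$, this is Lemma 4(a), because (1) gives
$$b^Tg(B)b=y^Tg(C)(I-C)y=1-y^TC^py.$$
If $d=q+1$, then $A=I$, and both sides of (2) equal $1-(1-\|b\|^2)^p$.

Since $\dim U=q+1$, there is a unit vector $\nu\in U$, depending on $W$, with $Q^T\nu=0$. Let the columns of $R$ be an orthonormal basis of $U\cap\nu^\perp$. For a unit vector $u\in U$, put $K=R^TQ$ and $a=R^Tu$. Then
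$$A=K^TK,\qquad Q^T\Pi_{U\cap u^\perp}Q=K^T(I-aa^T)K,\qquad1-\|a\|^2=\langle u,\nu\rangle^2.$$
Using (2), the maximality of $T$, and Lemma 4(b), in that order, we get
$$
1-y^TMy\le\mathbb E\operatorname{Tr}A^p-\Phi(T)\le\mathbb E\operatorname{Tr}A^p-\Phi(U\cap u^\perp)\le1-\mathbb E|\langle u,\nu\rangle|^z.
$$
Averaging over $u$ on the unit sphere of $U$ gives $y^TMy\ge\rho(q,z)^{-z}$. $\square$

**Lemma 6.** Let $z>1$, and suppose that $z\le2$ or $d=q+1$. There are vectors $h_y\in\mathbb R^d$, depending on $W$ and linearly on $y\in T^\perp$, such that for every unit $y$,
$$Q^Th_y=0,\qquad\mathbb E\,h_y=My\in T^\perp,\qquad\mathbb E\|h_y\|^{z/(z-1)}\le y^TMy.$$

*Proof.* Let $G^\sharp$ be obtained from a singular value decomposition of $G$ by raising every singular value to the power $z-1$. For $z>1$, the function $G\mapsto\operatorname{Tr}(G^TG)^p$ is differentiable everywhere, with gradient $zG^\sharp$ [Lew95].

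Rotate a unit vector $v\in T$ towards a unit vector $y\in T^\perp$ by an angle $\theta$, keeping $T\cap v^\perp$ fixed. This replaces $G$ by
$$G+(\cos\theta-1)vv^TG+\sin\theta\,vy^TH.$$
The derivative of $\Phi$ at $\theta=0$ is $z\,\mathbb E[v^TG^\sharp H^Ty]$, and it must vanish. Hence $\mathbb E[G^\sharp H^T]=0$.

Define
$$h_y:=\begin{pmatrix}-G^\sharp H^Ty\\C^py\end{pmatrix}.$$
Then $\mathbb Eh_y=My$. We have $G^TG^\sharp=B^p$ and $(G^\sharp)^TG^\sharp=B^{z-1}$. So (1) gives
$$Q^Th_y=-B^pH^Ty+H^TC^py=0$$
and
$$\|h_y\|^2=y^T\big(C^{z-1}(I-C)+C^z\big)y=y^TC^{z-1}y.$$
Finally,
$$\|h_y\|^{z/(z-1)}=(y^TC^{z-1}y)^{p/(z-1)}\le y^TC^py.$$
For $z\le2$ this is Jensen's inequality in an eigenbasis of $C$, since $p/(z-1)\ge1$. For $d=q+1$ it is an equality, since $C$ is a scalar. $\square$

*Proof of Theorem 3.* **Part 1.** Let $u$ be a uniform unit vector in $\mathbb R^{q+1}\subseteq\mathbb R^d$. Round it to a nearest point $\tilde u$ in a finite $\eta$-net of that sphere, and let $\mu$ be the law of $\mathbb R^{q+1}\cap\tilde u^\perp$. Every unit $x\in\mathbb R^{q+1}$ has $N_\mu(x)\le1/\rho(q,z)+\eta$.

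For any flat $V$, some unit $x\in\mathbb R^{q+1}$ is orthogonal to the direction space of $V$. One of $\pm x$ is then at distance at least $1$ from $V$. Letting $\eta\to0$ proves the claim.

**Part 2.** First let $z>1$. By Lemma 5, $M$ is invertible. So there is $o\in T^\perp$ with
$$\langle My,o\rangle=\mathbb E\langle h_y,w\rangle\quad\text{for all }y\in T^\perp.$$
In the linear case $o=0$. Put $V=o+T$.

Write any point as $x=o+v+sy$, where $v\in T$, $y\in T^\perp$ is a unit vector, and $s=\operatorname{dist}(x,V)$. The vector $h_y$ is normal to $W$. Lemma 6 and Hölder's inequality therefore give
$$
s\,y^TMy=\mathbb E\langle h_y,x-w\rangle\le\mathbb E\big[\|h_y\|\operatorname{dist}(x,W)\big]\le(y^TMy)^{1-1/z}N_\mu(x).
$$
By Lemma 5, $s\le\rho(q,z)N_\mu(x)$, as required.

For $z=1$, take the flats just constructed along a sequence of exponents decreasing to $1$. Their distances from the origin are bounded, so a subsequence converges. The inequality passes to the limit at each $x$.

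**Part 3.** Writing a standard Gaussian vector $\xi\in\mathbb R^{q+1}$ in polar coordinates gives
$$\gamma_z^z=\mathbb E\|\xi\|^z\cdot\mathbb E|u_1|^z\ge(q+1)^{z/2}\rho(q,z)^{-z}.$$
Since $\gamma_z\le\sqrt z$ and $\rho\ge1$, we get $\rho^2\ge\max\{1,q/z\}$. Part 1 now gives the lower bound. As $N_\mu$ is nondecreasing in $z$, we also have $\kappa(q,d,z)\le\kappa(q,d,2)=\sqrt{q+1}$.

The remaining bound uses the polynomial lifting idea of [Bar03, LN20]. Translate so that the origin minimizes the quadratic function $\mathbb E\operatorname{dist}(x,W)^2$. No translation is needed in the linear case. Then
$$N_\mu(x)^2\ge\mathbb E\operatorname{dist}(x,W)^2\ge x^T(I-\mathbb EQQ^T)x.$$
Let $U$ be spanned by the eigenvectors of $\mathbb EQQ^T$ with eigenvalue above $1/2$. This matrix has trace $q$, so $m:=\dim U\le2q$. For $x=x'+x''\in U\oplus U^\perp$, we obtain
$$\|x''\|\le\sqrt2N_\mu(x),\qquad N_\mu(x')\le(1+\sqrt2)N_\mu(x),$$
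where the second inequality uses that $N_\mu$ is $1$-Lipschitz.

Let $j=\lfloor z/2\rfloor\ge z/4$, and let $\psi(x')$ list the $D=\binom{m+j}{j}$ monomials of degree at most $j$ on $U$. Since $\operatorname{dist}(x',W)^{2j}$ is a sum of squares of polynomials of degree at most $j$, it equals $\psi^TS_W\psi$ for some $S_W\succeq0$.

Put $S=\mathbb ES_W$. Its range contains that of each $S_W$, and $\mathbb E\operatorname{Tr}(S^+S_W)\le D$, where $S^+$ is the pseudoinverse. Thus some $V$ in the support of $\mu$ satisfies $S_V\preceq DS$. This implies $\operatorname{dist}(x',V)\le D^{1/(2j)}N_\mu(x')$ on $U$. Since $D^{1/j}\le e(1+8q/z)$,
$$\operatorname{dist}(x,V)\le\Big((1+\sqrt2)\sqrt{e(1+8q/z)}+\sqrt2\Big)N_\mu(x)\le13\sqrt{1+q/z}\;N_\mu(x).\qquad\square$$

Some restriction in part 2 is necessary, already for lines.

**Proposition 7.** In the linear case, $\kappa(1,d,z)>\rho(1,z)$ for $z=4d^4$ and all sufficiently large $d$.

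*Proof.* Let $\mu$ be uniform on the $2^{d-1}$ lines spanned by vectors $w\in\{\pm1\}^d$ with $w_1=1$. Consider a line $\mathbb Rv$. By symmetry, assume $1=v_1\ge\dots\ge v_d\ge0$. We choose $x\perp v$ as follows.

- If $v_d\le1-1/d$, take $x=v_de_1-e_d$. Then $\|x\|^2\le2$, and $|\langle x,w\rangle|\ge1/d$ for every $w$.
- Otherwise take $x=(s,-1,\dots,-1)$, where $s=\sum_{i\ge2}v_i\in(d-2,d-1]$. Then $\|x\|\le d$, and $\langle x,w\rangle\ge1$ unless $w=(1,\dots,1)$.

In both cases, the squared cosine between $x$ and $w$ is at least $1/(2d^3)$ for all but at most one $w$. Hence
$$N_\mu(x)^z\le(2^{1-d}+e^{-d})\|x\|^z\le2^{2-d}\operatorname{dist}(x,\mathbb Rv)^z.$$
So $\kappa(1,d,z)^z\ge2^{d-2}$, whereas $\rho(1,z)^z=O(\sqrt z)=O(d^2)$. $\square$

## 3 Hardness of Fair-Centers

We now show that any distribution without an $\alpha$-mean yields NP-hardness of approximation within $\alpha$.

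**Theorem 8.** Fix $q,d,z$ and $1\le\alpha<\kappa(q,d,z)$. It is NP-hard to approximate Fair-Centers in $\mathbb R^d$ within a factor $\alpha$. This holds even when the size of every group is bounded by a constant depending only on $q,d,z,\alpha$.

We use the following consequence of the PCP theorem and parallel repetition. A *Label Cover* instance is a bipartite graph without isolated vertices, together with a map $\pi_e:[m]\to[m]$ for every edge $e=(u,v)$, where $u$ is on the left. A labeling $\sigma$ of the vertices by $[m]$ *satisfies* $e$ if $\pi_e(\sigma(u))=\sigma(v)$.

**Theorem 9 ([AS98, ALM+98, Raz98]).** For every $\tau>0$ there is an $m$ for which it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a $\tau$ fraction of the edges.

**Overview of the reduction.** Each right vertex gets a long-code table whose entries are clusters. Each left vertex gets one group for every short list of tests on the neighboring tables. If a solution is cheap, the minimax theorem bounds its costs by those of a random label.

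The label distributions that bound a given table in this way form a convex set. None of them can be spread out, since that would produce an $\alpha$-mean of $\mu$. We decode the table to the element of this set with the smallest Euclidean norm.

The reduction uses geometry only through the next lemma.

**Lemma 10.** If $\alpha<\kappa(q,d,z)$, there are a finitely supported $\mu$, a finite set $Y\subset\mathbb Q^d$ and $\delta>0$ such that every flat $V$ has some $y\in Y$ with
$$\operatorname{dist}(y,V)^z\ge\alpha^zN_\mu(y)^z+\delta.$$

*Proof.* Choose $\mu$ with no $\alpha$-mean. It suffices to consider flats of dimension exactly $q$. By continuity in $y$, these are covered by the open sets
$$O_{y,t}=\{V:\operatorname{dist}(y,V)^z>\alpha^zN_\mu(y)^z+1/t\},\qquad y\in\mathbb Q^d,\ t=1,2,\dots$$
The flats outside $O_{0,1}$ form a closed set at bounded distance from the origin, which is compact. So the cover has a finite subcover, and this determines $Y$ and $\delta$. $\square$

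*Proof of Theorem 8.* Take $\mu,Y,\delta$ from Lemma 10, and let $\mathcal D$ be the support of $\mu$. Put
$$f(y,V)=\operatorname{dist}(y,V)^z,\qquad K=\delta+\alpha^z\max_{y\in Y,\,W\in\mathcal D}f(y,W),\qquad\bar f=\min\{f,K\}.$$
By the choice of $K$, every flat $V$ has some $y\in Y$ with
$$\bar f(y,V)\ge\alpha^z\,\mathbb E_{W\sim\mu}f(y,W)+\delta.\tag{3}$$
Let $\tau=\delta^2/(4K^2|Y|)$, and take $m$ from Theorem 9. Fix an integer $r>32K^2\delta^{-2}\ln m$ and a rational $\theta>0$ with $\alpha^z\theta^z\le\delta/8$. All these quantities are constants.

**Construction.** Given a Label Cover instance, create a cluster $(v,\varphi)$ for each right vertex $v$ and each map $\varphi:[m]\to\mathcal D$. Create one more cluster for padding.

A *test* of a left vertex $u$ is a triple $t=(e,\varphi,y)$, where $e=(u,v)$ is an edge, $\varphi:[m]\to\mathcal D$, and $y\in Y$. Its cost under a label $a\in[m]$ is
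$$c_a(t):=f\big(y,\varphi(\pi_e(a))\big).$$
For each $u$ and each sequence $J=(t_1,\dots,t_r)$ of its tests, let $c(J)=\max_a\sum_sc_a(t_s)$. Create a group consisting of

- a copy of $y$ in cluster $(v,\varphi)$, for each term $((u,v),\varphi,y)$ of $J$, and
- $\lceil c(J)/\theta^z\rceil$ copies of the origin in the padding cluster.

Repeated points are removed at the end of the proof. There are polynomially many groups, each of bounded size. The numbers $c(J)$ come from a fixed finite set, so the padding sizes can be read from a fixed table. Thus the reduction runs in polynomial time.

**Completeness.** Suppose that $\sigma$ satisfies all edges. Give cluster $(v,\varphi)$ the flat $\varphi(\sigma(v))$, and give the padding cluster a flat through the origin. In the group of $J$, the $z$-th powers of the distances sum to $\sum_sc_{\sigma(u)}(t_s)\le c(J)$. The group has at least $c(J)/\theta^z$ points. Hence $\mathsf{OPT}\le\theta$.

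**Soundness.** Suppose that some solution, with flats $V_{v,\varphi}$, has fair cost at most $\alpha\theta$. For a test $t=((u,v),\varphi,y)$, write $\bar c(t)=\bar f(y,V_{v,\varphi})$. The group of $J$ gives
$$\sum_s\bar c(t_s)\le\alpha^z\theta^z\Big(r+1+\frac{c(J)}{\theta^z}\Big)\le\alpha^zc(J)+\frac{r\delta}4.\tag{4}$$

*Step 1: distributions for the left vertices.* We claim that each $u$ has a distribution $\lambda_u$ on $[m]$ such that
$$\bar c(t)\le\alpha^z\sum_a\lambda_u(a)c_a(t)+\frac\delta2\quad\text{for all tests }t\text{ of }u.\tag{5}$$
Otherwise, the minimax theorem gives a distribution on the tests of $u$ under which $\bar c(t)-\alpha^zc_a(t)$ has mean greater than $\delta/2$ for every $a$. These variables lie in $[-K,K]$.

Draw $r$ independent tests from this distribution. By Hoeffding's inequality, for each $a$ the sample mean is at most $\delta/4$ with probability at most $\exp(-r\delta^2/(32K^2))<1/m$. So some sequence $J$ has sample mean greater than $\delta/4$ for all $a$ at once. This contradicts (4).

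*Step 2: convex sets for the right vertices.* Let $\Lambda_v$ be the set of distributions $\lambda$ on $[m]$ such that
$$\bar f(y,V_{v,\varphi})\le\alpha^z\sum_b\lambda(b)f(y,\varphi(b))+\frac\delta2\quad\text{for all }\varphi\text{ and all }y\in Y.\tag{6}$$
This set is compact and convex. By (5), it contains the image distribution $\pi_e\lambda_u$ for every edge $e=(u,v)$.

We claim that every $\lambda\in\Lambda_v$ has $\|\lambda\|_2^2\ge\tau$. Suppose not, and draw $\varphi(1),\dots,\varphi(m)$ independently from $\mu$. For each $y$, the variable $\alpha^z\sum_b\lambda(b)f(y,\varphi(b))$ has mean $\alpha^z\mathbb Ef(y,W)$ and variance at most $K^2\|\lambda\|_2^2$. By Chebyshev's inequality, it exceeds its mean by $\delta/2$ or more with probability less than $4K^2\tau/\delta^2=1/|Y|$.

So for some $\varphi$ this happens for no $y\in Y$. For that $\varphi$, (6) gives
$$\bar f(y,V_{v,\varphi})<\alpha^z\mathbb Ef(y,W)+\delta\quad\text{for all }y\in Y,$$
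contradicting (3).

*Step 3: decoding.* Let $\lambda_v$ be the point of $\Lambda_v$ of minimum Euclidean norm. By convexity,
$$\langle\lambda,\lambda_v\rangle\ge\|\lambda_v\|_2^2\ge\tau\quad\text{for every }\lambda\in\Lambda_v.$$
Label each left vertex $u$ from $\lambda_u$ and each right vertex $v$ from $\lambda_v$, independently. An edge $e=(u,v)$ is satisfied with probability $\langle\pi_e\lambda_u,\lambda_v\rangle\ge\tau$. Hence some labeling satisfies at least a $\tau$ fraction of the edges.

By Theorem 9, it is NP-hard to distinguish $\mathsf{OPT}\le\theta$ from $\mathsf{OPT}>\alpha\theta$.

Finally, make the points distinct by moving each by a rational vector of length at most $\eta$. By Minkowski's inequality, this changes the fair cost of every solution by at most $\eta$. Starting with a slightly larger $\alpha<\kappa(q,d,z)$ and a small enough constant $\eta$ proves the theorem. $\square$

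## 4 An Optimal Implementation of Fair-Centers

We now match Theorem 8. Here the dimension $d$ is part of the input.

**Theorem 11.** Fix $q$, a rational $z\ge1$ and $\varepsilon>0$. There is a deterministic $(1+\varepsilon)\kappa(q,d,z)$-approximation algorithm for Fair-Centers whose running time is polynomial in $n,d,k,\ell$ and the bit complexity of the input.

The algorithm solves a linear program over a list of candidate flats for each cluster. It then replaces each of the resulting distributions by an approximate mean. The lists come from an iterative improvement argument in the spirit of Har-Peled and Varadarajan [HV04]. We include a proof because we need a guarantee for each point separately. We may assume that $\varepsilon\le1$ is rational.

**Lemma 12.** Fix $q$ and $\varepsilon$. Given a finite nonempty $P\subset\mathbb Q^d$ and a rational $\eta>0$, one can compute in polynomial time a list $\mathcal V$ of flats with the following property. For every flat $V^*$, some $V\in\mathcal V$ satisfies
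$$\operatorname{dist}(x,V)\le(1+\varepsilon)\big(\operatorname{dist}(x,V^*)+\eta\big)\quad\text{for all }x\in P.$$

*Proof.* We describe a short process that finds $V$ using knowledge of $V^*$, and then enumerate its possible runs.

Let $r(x)=\operatorname{dist}(x,V^*)+\eta$ and $\Delta=\max_{x\in P}\|x\|$. We may assume that $r(x)\le4\Delta+\eta$ on $P$. Otherwise we are in the affine case, all of $P$ is farther than $2\Delta$ from $V^*$, and any single point of $P$ serves as $V$.

Let $x^*$ be the projection of $x$ onto $V^*$. Put $\hat x=x^*/r(x)$ in the linear case and $\hat x=(1,x^*)/r(x)$ in the affine case. These vectors span a space of dimension $s$, where $s\le q$ and $s\le q+1$ respectively. Choose $x_1,\dots,x_s\in P$ so that $\hat x_1,\dots,\hat x_s$ span the largest volume. By Cramer's rule, each $x\in P$ has a representation
$$x^*=\sum_ic_ix_i^*,\qquad|c_i|\le r(x)/r(x_i),$$
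with $\sum_ic_i=1$ in the affine case.

Start with $t_i=x_i$. At each step, let $V$ be the span of $t_1,\dots,t_s$ in the linear case, and their affine hull in the affine case. Suppose that some $x\in P$ has $\operatorname{dist}(x,V)>(1+\varepsilon)r(x)$. Let $\xi$ be $x$ minus its projection onto $V$, and let $e=\xi/\|\xi\|$. Since $\sum_ic_it_i\in V$,
$$\sum_ic_i\langle e,x_i^*-t_i\rangle=\operatorname{dist}(x,V)-\langle e,x-x^*\rangle>\varepsilon r(x).$$
So some $i$ has $|\langle e,x_i^*-t_i\rangle|>\beta_i$, where $\beta_i:=\varepsilon r(x_i)/(q+1)$.

Choose an integer $j$ with $2^j\|\xi\|\in(\beta_i/2,\beta_i]$. Add $\pm2^j\xi$ to $t_i$, using the sign of $\langle e,x_i^*-t_i\rangle$. This decreases $\|t_i-x_i^*\|^2$ by at least $\beta_i^2/2$. Initially that quantity is at most $r(x_i)^2$. The process therefore ends with a suitable $V$ after at most $2(q+1)^3/\varepsilon^2$ steps.

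To build $\mathcal V$, enumerate all starting tuples and all sequences of at most this many steps. A step is specified by $x$, $i$, a sign, and an integer $j$ with
$$\frac{\varepsilon\eta}{2(q+1)}\le2^j\|\xi\|\le4\Delta+\eta.$$
There are polynomially many choices per step. Each run consists of a constant number of rounds of rational linear algebra, so all bit lengths stay polynomial. $\square$

> **Algorithm 1: Fair-Centers for flats**
>
> **Input:** the points $X$, their groups, and their clusters. **Output:** flats $V_1,\dots,V_k$.
>
> 1. If every cluster lies in a flat, return these flats. Otherwise compute a rational $\eta$ with $0<\eta\le\varepsilon\,\mathsf{OPT}$.
> 2. For each cluster $P_i$, compute the list $\mathcal V_i$ of Lemma 12 with additive parameter $\varepsilon\eta$.
> 3. For $x\in P_i$ and $V\in\mathcal V_i$, compute a rational $a(x,V)$ with
> $$1\le\frac{a(x,V)^{1/z}}{\max\{\operatorname{dist}(x,V),\eta\}}\le1+\varepsilon.$$
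> 4. By linear programming, find distributions $\mu_i$ on $\mathcal V_i$ that minimize
> $$\beta:=\max_j\frac1{|X_j|}\sum_{x\in X_j}\bar a(x),\qquad\text{where }\bar a(x):=\mathbb E_{V\sim\mu_i}a(x,V)\text{ for }x\in P_i.$$
> 5. For each $i$, return the $V_i\in\mathcal V_i$ that minimizes $\max_{x\in P_i}a(x,V_i)/\bar a(x)$.

*Proof of Theorem 11.* Empty clusters can be ignored. We first justify Step 1. If a cluster lies in no flat, we can find $q+1$ linearly independent vectors among its points in the linear case, or among their differences in the affine case. Let these be the columns of $R$.

The direction space of any flat is orthogonal to some unit vector $e\in\operatorname{range}(R)$, and $\|R^Te\|\ge\sigma_{\min}(R)$. So some point of the cluster is at distance at least $\sigma_{\min}(R)/(2\sqrt{q+1})$ from the flat. It follows that
$$\mathsf{OPT}\ge\frac{\sigma_{\min}(R)}{2n\sqrt{q+1}},\qquad\text{where}\quad\sigma_{\min}(R)^2\ge\frac{\det(R^TR)}{(\operatorname{Tr}R^TR)^q}.$$
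This yields a suitable $\eta$ of polynomial bit length. The remaining steps then take polynomial time.

Apply Lemma 12 to each flat of an optimal solution, and put all the mass of $\mu_i$ on the resulting candidate. By Minkowski's inequality, the optimum of the linear program satisfies
$$\beta^{1/z}\le(1+\varepsilon)^2(\mathsf{OPT}+\eta)\le(1+\varepsilon)^3\,\mathsf{OPT}.$$

Now consider the distributions found in Step 4, and write $\kappa=\kappa(q,d,z)\ge1$. For $x\in P_i$ we have $\bar a(x)^{1/z}\ge\max\{N_{\mu_i}(x),\eta\}$. The distribution $\mu_i$ has a $(1+\varepsilon)\kappa$-mean. Applying Lemma 12 to this mean gives $V\in\mathcal V_i$ such that, for all $x\in P_i$,
$$\operatorname{dist}(x,V)\le(1+\varepsilon)\big((1+\varepsilon)\kappa N_{\mu_i}(x)+\varepsilon\eta\big)\le(1+\varepsilon)^3\kappa\,\bar a(x)^{1/z}.$$
Thus $a(x,V)^{1/z}\le(1+\varepsilon)^4\kappa\,\bar a(x)^{1/z}$ on $P_i$. By Step 5, the returned flat $V_i$ satisfies the same bound. Averaging $z$-th powers over each group, we get
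$$\text{fair-cost}\big((V_1,\dots,V_k),X\big)\le(1+\varepsilon)^4\kappa\,\beta^{1/z}\le(1+\varepsilon)^7\kappa\,\mathsf{OPT}.$$
Rescaling $\varepsilon$ completes the proof. $\square$

Theorems 3, 8 and 11 together give the threshold.

**Corollary 13.** Assume $\mathrm P\ne\mathrm{NP}$, and fix $q\ge1$ and a rational $z\ge1$. For each $d>q$, the infimum of the polynomial-time approximation ratios for Fair-Centers in $\mathbb R^d$ is $\kappa(q,d,z)$. It equals $\rho(q,z)$ if $z\le2$ or $d=q+1$. For $z\le2$, the infimum is also $\rho(q,z)$ when $d$ is part of the input.

## 5 Conclusion

For subspaces of fixed dimension, the ratio $\sqrt2\,\ell^{1/z}\gamma_z$ of the oracle in [GGDL22] can be replaced by $(1+\varepsilon)\kappa(q,d,z)$, and by nothing below $\kappa(q,d,z)$ unless $\mathrm P=\mathrm{NP}$. The hardness comes from the coupling of many clusters by many groups. It applies to oracles that run in time polynomial in $k$, such as the one called in each round of the Lloyd-like heuristic. It does not restrict algorithms that may take time exponential in $k$.

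For $z>2$ and $d>q+1$, we have identified the threshold with $\kappa(q,d,z)$ but have evaluated it only up to an absolute constant. Two questions remain. What is the largest $z$ for which $\kappa(q,d,z)=\rho(q,z)$ in all dimensions? For $z<2$, can the optimal ratio be reached in time that is also polynomial in $q$?

## References

[ABV21] M. Abbasi, A. Bhaskara, S. Venkatasubramanian. Fair clustering via equitable group representations. FAccT, 2021.

[AGH17] P. Austrin, V. Guruswami, J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. SIAM J. Comput., 2017.

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.

[AS98] S. Arora, S. Safra. Probabilistic checking of proofs: a new characterization of NP. J. ACM, 1998.

[Bar03] A. Barvinok. Approximating a norm by a polynomial. Geometric Aspects of Functional Analysis, 2003.

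[BWŽ21] A. Brandts, M. Wrochna, S. Živný. The complexity of promise SAT on non-Boolean domains. ACM Trans. Comput. Theory, 2021. arXiv:1911.09065.

[CW15] K. Clarkson, D. Woodruff. Input sparsity and hardness for robust subspace approximation. FOCS, 2015.

[DTV11] A. Deshpande, M. Tulsiani, N. Vishnoi. Algorithms and hardness for subspace approximation. SODA, 2011.

[GGDL22] S. Gorantla, K. N. Gowda, A. Deshpande, A. Louis. Socially fair center-based and linear subspace clustering. arXiv:2208.10095, 2022.

[GRSW16] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. Algorithms, 2016.

[GSV21] M. Ghadiri, S. Samadi, S. Vempala. Socially fair $k$-means clustering. FAccT, 2021.

[HV04] S. Har-Peled, K. Varadarajan. High-dimensional shape fitting in linear time. Discrete Comput. Geom., 2004.

[Lew95] A. S. Lewis. The convex analysis of unitarily invariant matrix functions. J. Convex Anal., 1995.

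[LN20] R. Latała, P. Nayar. Hadamard products and bounds on moments of random vectors. Adv. Math., 2020.

[MKPK22] N. Mankovich, E. King, C. Peterson, M. Kirby. The flag median and FlagIRLS. CVPR, 2022.

[Raz98] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

[SV12] N. Shyamalkumar, K. Varadarajan. Efficient subspace approximation algorithms. Discrete Comput. Geom., 2012.

[SVWZ24] Z. Song, A. Vakilian, D. Woodruff, S. Zhou. On socially fair low-rank approximation and column subset selection. NeurIPS, 2024. arXiv:2412.06063.

[TSS+19] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. NeurIPS, 2019.

[VVYZ07] K. Varadarajan, S. Venkatesh, Y. Ye, J. Zhang. Approximating the radii of point sets. SIAM J. Comput., 2007.

[Wei00] A. Weinstein. Almost invariant submanifolds for compact group actions. J. Eur. Math. Soc., 2000.
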